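\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Bootstrapping Private Computation from a Finite Key:\\ A Dichotomy under Per-Slot Secrecy\\ for Generic Independent Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If secrecy is required slot by slot, a finite key sustains communication at Shannon capacity forever. We ask which two-party computations can be sustained in this way. The parties are honest but curious, and their inputs are independent and memoryless with known laws. A finite number of oblivious transfers suffices forever for every function whose output goes to one party, oblivious transfer included, and each party transmits only at the entropy rate of its input. A finite key also suffices for every pair of output functions that decomposes into such one-sided pieces. For every other pair, and all input laws outside an explicit set of measure zero, key must be consumed at a positive rate, even under weak secrecy.
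\end{abstract}

\section{Introduction}
Shannon \cite{shannon} showed that perfect secrecy uses up key as fast as messages are sent. Wyner \cite{wyner} replaced the key by channel noise, at a loss in rate. The loss disappears if each message need only be secret by itself \cite{kyo}. Shah, Parameswaran and Sharma \cite{sps} gave this fact a striking form. They use a wiretap code in finitely many slots, and then encrypt each message with the previous one. Thus a finite amount of secrecy protects every slot of an endless transmission. Short keys can even hide every short function of a random message \cite{rw,ds,le}.

In two-party computation the adversary is the other party. The functions that can be computed privately with no setup were characterized by Kushilevitz \cite{kush} and Beaver \cite{beaver89}; see \cite{mpr,kmr,dkrp} for statistical and asymptotic versions. Every function can be computed from oblivious transfer (OT) \cite{kilian}, and OT can be obtained from a noisy channel \cite{ck}.

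Under the usual joint notion of privacy this resource is used up, like Shannon's key: a few OTs cannot be turned into more \cite{beaver96,ww}. The resulting capacities are studied in \cite{ac,wi}. Hiding only a prescribed function of the inputs is considered in \cite{kp}.

In this paper we determine how far the bootstrapping of \cite{sps} extends to computation. As there, we measure the leakage of a whole slot against the adversary's view of all slots. We assume honest-but-curious parties and independent memoryless inputs with known laws. For generic laws we find exactly two behaviours, separated by a combinatorial test. If the function table decomposes into blocks on which only one party has anything to learn, a finite key lasts forever. Otherwise the key must grow linearly in the number of evaluations. For example, AND can be delivered forever to Alice, or to Bob, but not to both. For one-sided functions the communication is that of sending the inputs in the clear. For rational input laws, the positive result extends from single slots to every function of the entire input stream with a bounded number of values.

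Our basic scheme is the one-time truth table of \cite{ikmop}, which we show to be reusable once the inputs are made uniform by homophonic substitution \cite{gunther}. The main work is the converse. The usual comparison of initial and final correlations does not apply, because the key may be far larger than a slot and OT itself can now be extended. We combine a chain rule in adaptive order with three known ideas: asking which party first reveals something \cite{mpr}, slowing a protocol into small steps \cite{bgpw}, and disclosing a sparse random set of coordinates \cite{montanari}.

Section II describes the model. Section III states and proves the results, Section IV gives examples, and Section V concludes.

On notation: logarithms are to base 2, $h$ is the binary entropy, $\|\cdot\|$ is the $\ell_1$ norm, $[n]=\{1,\ldots,n\}$, and $X_\Gamma=(X_i)_{i\in\Gamma}$.

\section{Model and Problem Statement}
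Let $\mu,\nu$ be laws of full support on finite sets $\cX,\cY$, and let $f,g$ map $\cX\times\cY$ to a finite set $\cZ$. At the start of slot $k$, Alice receives $\mathbf X_k\sim\mu^n$ and Bob receives $\mathbf Y_k\sim\nu^n$. All these vectors are independent. Bob wants $\mathbf F_k=f(\mathbf X_k,\mathbf Y_k)$ and Alice wants $\mathbf G_k=g(\mathbf X_k,\mathbf Y_k)$, evaluated coordinatewise.

Before slot 1 they receive the two parts of a \emph{key} $(R_A,R_B)$. This is a pair of finite-valued random variables, arbitrarily correlated with each other and independent of the inputs. Its size is
\begin{equation}
s=H(R_A|R_B)+H(R_B|R_A).
\end{equation}
Thus common randomness is free. A call to bit OT can be precomputed \cite{beaver95} and adds 2 to $s$.

\subsection{Encoders}
In slot $k$ the parties exchange a finite string $M_k$ of bits over a noiseless link, in a fixed order of speakers. A bit may depend on the sender's part of the key, private coins and inputs so far, and on all earlier bits. There is no limit on the number of rounds or on memory. In particular, previous inputs may serve as keys.

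\subsection{Decoders}
At the end of slot $k$, Bob outputs $\widehat{\mathbf F}_k$ and Alice outputs $\widehat{\mathbf G}_k$. Let $P_{e,k}$ be the probability that either is wrong. Bob's view $V_B$ consists of $R_B$, his coins and inputs, and the bits of \emph{all} slots. Alice's view $V_A$ is defined likewise. The leakage of a set $\cK$ of slots is
\begin{equation}
L(\cK)=I(\mathbf X_\cK;V_B|\mathbf Y_\cK,\mathbf F_\cK)+I(\mathbf Y_\cK;V_A|\mathbf X_\cK,\mathbf G_\cK).
\end{equation}

\textit{Definition 1}: Alice can \emph{split} a rectangle $S\times T$ if $S$ has a partition into nonempty sets $S',S''$ with $f(x',y)\ne f(x'',y)$ for all $x'\in S'$, $x''\in S''$, $y\in T$. Bob can split it if the symmetric condition holds for $T$ and $g$. Start from $\cX\times\cY$ and split until no split is possible. The final rectangles are the \emph{blocks}. A block $S\times T$ is \emph{one-sided} if $f(\cdot,y)$ is constant on $S$ for each $y\in T$, or $g(x,\cdot)$ is constant on $T$ for each $x\in S$.

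These are the splits of \cite{kush,beaver89,kmr}. A split never cuts an unsplittable subrectangle, so the blocks do not depend on the order of the splits. By induction on the splits, the block containing $(x,y)$ is determined by $(y,f(x,y))$, and also by $(x,g(x,y))$.

\textit{Definition 2}: The pair $(\mu,\nu)$ is \emph{generic} if every block $S\times T$ that is not one-sided contains a point $(x^*,y^*)$ with the following properties. The function $f(\cdot,y^*)$ is not constant on $S$, and under $\mu(\cdot|S)$ no event $\{X\in U\}$ with $\emptyset\ne U\subsetneq S$ is independent of $f(X,y^*)$. The same holds for $g(x^*,\cdot)$ under $\nu(\cdot|T)$.

Almost every pair is generic. Indeed, let $f(\cdot,y^*)$ be nonconstant on $S$. For each $U$ it has two distinct level sets $C,C'\subset S$ with $C\cap U\ne\emptyset$ and $C'\setminus U\ne\emptyset$. Independence would force the nontrivial polynomial equation $\mu(C\cap U)\mu(C'\setminus U)=\mu(C'\cap U)\mu(C\setminus U)$.

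\section{Functions Sustained by a Finite Key}

\begin{thm}\label{main}
(a) Suppose every block is one-sided. For all $\mu,\nu,n,\ell$ and $\epsilon>0$ there is a protocol for infinitely many slots, with a finite key, such that $P_{e,k}\le\epsilon$ for all $k$ and $L(\cK)\le\epsilon$ whenever $|\cK|\le\ell$.

(b) Suppose some block is not one-sided and $(\mu,\nu)$ is generic. There is $c=c(f,g,\mu,\nu)>0$ such that, for all $n$ and $K$, every protocol for $K$ slots with $P_{e,k}\le c$ and $L(\{k\})\le cn$ for all $k$ satisfies
\[
s\ge c\,nK .
\]
\end{thm}

A key of linear size always suffices, so the order in (b) is exact. The finite key in (a) can be generated from finitely many OTs.

\begin{thm}\label{rate}
Suppose $g$ is constant, and let $\delta>0$. For some $c>0$ and all large $n$ there is a protocol for infinitely many slots, with a finite key, in which Bob sends at most $n(H(Y)+\delta)$ bits per slot and Alice answers with at most $n(H(X)+\delta)$ bits. It has $P_{e,k}\le2^{-cn}$, and $L(\cK)\le2^{-cn}$ whenever $|\cK|\le2^{cn}$.
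\end{thm}

\subsection{Proof of Achievability}
First let $g$ be constant. Fix a large integer $D_A$. Give each $\mathbf x\in\cX^n$ its own $\lfloor D_A\mu^n(\mathbf x)\rfloor$ labels. Let $\Omega_A$ be the set of labels, and let $\mathbf x(\omega)$ be the owner of $\omega$. On input $\mathbf x$, Alice chooses each of its labels with probability $1/(D_A\mu^n(\mathbf x))$, and otherwise \emph{fails}. Given no failure, her label $\omega_A$ is exactly uniform. She fails with probability
\begin{equation}\label{fail}
p_A\le\sum_{\mathbf x}\min\{\mu^n(\mathbf x),1/D_A\}.
\end{equation}
Define $D_B,\Omega_B,\mathbf y(\cdot),\omega_B,p_B$ for Bob in the same way.

Take independent uniform permutations $\pi$ of $\Omega_B$ and $\sigma_v$, $v\in\Omega_B$, of $\Omega_A$. Alice holds $(\sigma_v)_v$. Bob holds $\pi$ and the table
\begin{equation}
\Phi(v,u)=f\big(\mathbf x(\sigma_v^{-1}u),\mathbf y(\pi^{-1}v)\big).
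\end{equation}
He can obtain row $v$ by one $1$-out-of-$|\cY|^n$ string OT with choice $\mathbf y(\pi^{-1}v)$. The key consists of $J$ independent copies of these data.

In each slot Bob announces a uniformly chosen copy and sends $v=\pi(\omega_B)$. Alice answers $u=\sigma_v(\omega_A)$, and Bob outputs $\Phi(v,u)$. A party that fails says so, and the slot ends. Hence $P_{e,k}\le p_A+p_B$.

Given the whole key, the slots are independent. Moreover $u$ is uniform whatever the key and Bob's data are. So the law of Bob's observations depends on the key only through $R_B$, and they tell him nothing further about $R_A$. Likewise $v$ is uniform whatever the key and Alice's label are, so $V_A$ is independent of the permutations $\pi$.

Let $|\cK|\le\ell$. Let $E$ be the event that the slots of $\cK$ have no failure and use distinct copies. Then
\[
\Pr(E^c)\le q:=\ell(p_A+p_B)+\ell^2/J .
\]
Given $V_B$, the $\sigma_v$ are independent, and each is uniform among the permutations that agree with its row of $\Phi$. So on $E$, Alice's labels in the slots $k\in\cK$ are conditionally independent and uniform on the sets $\{\omega:f(\mathbf x(\omega),\mathbf Y_k)=\mathbf F_k\}$. This law depends only on $(\mathbf Y_\cK,\mathbf F_\cK)$. Similarly, on $E$ and given $V_A$, Bob's labels in these slots are independent and uniform. Conditioning on the indicator of $E$ gives, for $q\le1/2$,
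\begin{equation}\label{leak}
L(\cK)\le2h(q)+q\,\ell n\log(|\cX||\cY|).
\end{equation}

For Theorem \ref{rate}, take $D_A=\lceil2^{n(H(X)+\delta/2)}\rceil$, $D_B=\lceil2^{n(H(Y)+\delta/2)}\rceil$ and $J=\lceil2^{n\delta/4}\rceil$. By (\ref{fail}),
\[
p_A\le\Pr\{\mu^n(\mathbf X)<2^{-n(H(X)+\delta/4)}\}+2^{-n\delta/4},
\]
which is exponentially small by Hoeffding's inequality. The same holds for $p_B$. The theorem follows from (\ref{leak}) for small $c$.

For Theorem \ref{main}(a) we may take $n=1$, since slots can be grouped. The parties first perform the splits in the clear. This reveals only the block $S\times T$, which each party's input and output determine anyway. Given the block, the inputs are independent with laws $\mu(\cdot|S)$ and $\nu(\cdot|T)$, and one party already knows its output. They run the above scheme for the other party, with an independent key for each block. The same argument gives (\ref{leak}), with $p_A,p_B$ replaced by their largest values over the blocks. Now take $D_A,D_B,J$ large. \hfill$\square$

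\subsection{Proof of the Converse}
Let $\cA_t$ be generated by $R_A$ and the first $t$ bits sent. Define $\cB_t$ with $R_B$, and $\cF_t$ with both parts of the key. Call a party's inputs and coins its \emph{data}. The joint law of the key, the data $w_A,w_B$ and the first $t$ bits has the form
\[
p(r_A,r_B)\,\lambda_A(r_A,w_A,m^t)\,\lambda_B(r_B,w_B,m^t),
\]
where each bit contributes only to its sender's factor. This gives the following property, which also holds at stopping times.
\begin{itemize}
\item[(P)] Given $\cF_t$, the two parties' data are independent. The conditional law of Alice's data is $\cA_t$-measurable and does not change when Bob sends a bit. The symmetric statement holds for Bob.
\end{itemize}

\textit{Step 1: Reduction to one slot and one block.}
Consider a protocol with a single slot, inputs $X^n,Y^n$ and transcript $M$ of $m$ bits. Its \emph{cost} $\Delta$ is the sum of
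\begin{equation}\label{cost}
I(X^n;R_B,M|Y^n,F^n)+I(R_A;M,Y^n,F^n|R_B)+\sum_i\Pr\{\widehat F_i\ne F_i\}
\end{equation}
and the same expression with the parties exchanged. The middle term measures how much of the key the slot exposes.

\begin{prop}\label{one}
Suppose $\cX\times\cY$ is a single block that is not one-sided, and $(\mu,\nu)$ is generic. There is $c_0>0$ such that $\Delta\ge c_0n$ for every one-slot protocol, whatever its key.
\end{prop}

We first deduce Theorem \ref{main}(b). By the chain rule, some slot $k$ satisfies
\[
I(R_A;M_k|R_B,M^{k-1})+I(R_B;M_k|R_A,M^{k-1})\le s/K .
\]
Append $M^{k-1}$ to both parts of the key. By (P), each party can sample its earlier data privately from its new key, so slot $k$ is a one-slot protocol. Given $(R_B,M)$, Bob's data are independent of $R_A$ and determine $Y^n$ and $\widehat F^n$. Hence $I(R_A;Y^n,F^n|R_B,M)\le H(F^n|\widehat F^n)$. For $c\le1/2$, Fano's inequality gives
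\begin{equation}\label{red}
\Delta\le s/K+n\big(3c+2h(c)+2c\log|\cZ|\big).
\end{equation}

Fix a block that is not one-sided, of probability $p$. Let $\Lambda$ list the blocks of the $n$ coordinates, and let $N$ be the set of coordinates in the fixed block. Given $\Lambda$, all inputs are still independent of each other and of the key. Treating those outside $N$ as coins, we obtain a protocol on the fixed block with $|N|$ coordinates. Since $\Lambda$ is a function of $(Y^n,F^n)$ and the coordinates are independent,
\begin{align*}
I(X_N;R_B,M|Y_N,F_N,\Lambda)&\le I(X^n;R_B,M|Y^n,F^n),\\
I(R_A;M,Y_N,F_N|R_B,\Lambda)&\le I(R_A;M,Y^n,F^n|R_B),
\end{align*}
and symmetrically. So the new cost, averaged over $\Lambda$, is at most $\Delta$. Proposition \ref{one} gives $\Delta\ge c_0\E|N|=c_0pn$. With (\ref{red}), this proves (b) for small $c$.

It remains to prove the proposition. Call the level sets of $f(\cdot,y)$ the \emph{$y$-classes}. For a vector $v$ indexed by $\cX$, put
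\[
(Q_yv)(x)=v(C)\,\mu(x)/\mu(C),\qquad C\text{ the $y$-class of }x .
\]
Thus $Q_y$ keeps the mass of each class and spreads it according to the prior. It is a projection and an $\ell_1$ contraction. Define $x$-classes and $P_x$ from $g$ and $\nu$ in the same way. Let $a^i_t$ and $b^i_t$ be the laws of $X_i$ and $Y_i$ given $\cF_t$. All stopping times below take values in $\{0,\ldots,m\}$.

\textit{Step 2: A chain rule in adaptive order.}
Fix $\Gamma\subseteq[n]$ and stopping times $\tau_i$, $i\in\Gamma$, of $(\cB_t)$. Order $\Gamma$ by $\tau_i$, breaking ties by index. The set $\Pi_i$ of predecessors of $i$ is $\cB_{\tau_i}$-measurable. Let $\cH_i$ be generated by $\cB_{\tau_i}$, $Y^n$ and $F_{\Pi_i}$. Let $\bar e_i$ be the law of $X_i$ given $\cH_i$, and $e_i$ its law given $(\cH_i,R_A)$.

\begin{lem}\label{chain}
\begin{align}
\sum_{i\in\Gamma}\E\sum_yb^i_{\tau_i}(y)\,\|\bar e_i-Q_y\bar e_i\|^2&\le2\Delta,\label{c1}\\
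\sum_{i\in\Gamma}\E\,\|Q_{Y_i}(e_i-\bar e_i)\|^2&\le2\Delta.\label{c2}
\end{align}
\end{lem}

\textit{Proof}: Let $\cG_i$ be generated by $\cB_{\tau_i}$ and $X_{\Pi_i}$, and let $e_i'$ be the law of $X_i$ given $\cG_i$. The order is determined by $\cB_m$, so
\[
H(X_\Gamma|\cB_m,Y^n,F^n)=\sum_{i\in\Gamma}H(X_i|\cB_m,Y^n,F^n,X_{\Pi_i})\le\sum_{i\in\Gamma}H(X_i|\cG_i,Y_i,F_i).
\]
Subtracting from $H(X_\Gamma|Y^n,F^n)=\sum_{i\in\Gamma}H(X_i|Y_i,F_i)$ gives $\sum_{i\in\Gamma}I(X_i;\cG_i|Y_i,F_i)\le\Delta$. By (P), given $\cG_i$ the pair $(X_i,Y_i)$ has law $e_i'\times b^i_{\tau_i}$. Therefore
\[
I(X_i;\cG_i|Y_i,F_i)=\E\sum_yb^i_{\tau_i}(y)\,D(e_i'\|Q_ye_i').
\]
By (P) again, $e_i'$ is also the law of $X_i$ given $(\cG_i,Y^n)$, so $\bar e_i=\E[e_i'|\cH_i]$. Pinsker's and Jensen's inequalities give (\ref{c1}).

Next, consider an observer who knows $(R_B,Y^n)$ and reads $M$ bit by bit. Just after bit $\tau_i$ he is shown $F_i$, ties being taken in our order. What he has seen always determines which variable comes next, and just before seeing $F_i$ he knows $\cH_i$. Apply the chain rule to this sequence and drop the terms for the bits of $M$:
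\[
\Delta\ge\sum_{i\in\Gamma}I(R_A;F_i|\cH_i)=\sum_{i\in\Gamma}\E\,D(Q_{Y_i}e_i\|Q_{Y_i}\bar e_i).
\]
Pinsker's inequality gives (\ref{c2}). \hfill$\square$

\textit{Step 3: A constraint that holds at all times.}
The next lemma says that, while $y$ and $y'$ are both plausible, $Q_y$ and $Q_{y'}$ nearly agree on the posterior of Alice's input.

\begin{lem}\label{all}
For every $\epsilon>0$ there is $C_\epsilon$, independent of $n$ and of the protocol, such that for all $y,y'$ and all stopping times $\rho_i$ of $(\cF_t)$,
\[
\sum_{i=1}^n\E\Big[b^i_{\rho_i}(y)\,b^i_{\rho_i}(y')\,\|(Q_y-Q_{y'})a^i_{\rho_i}\|\Big]\le\epsilon n+C_\epsilon\Delta .
\]
\end{lem}

\textit{Proof}: Fix $0<\theta\le\min\{\epsilon/4,\min\nu\}$. Below, $C$ denotes constants depending only on $\theta,f,\mu$.

We first slow the protocol down. Before each of his bits, let Bob send many independent copies of it, each flipped with probability $1/3$. The copies can be generated from $M$, so neither $\Delta$ nor the posteriors at the original times change. A copy lowers any posterior probability by a factor of at most 2. The true bit lowers it by at most the posterior probability, just before, of the opposite value of that bit. With enough copies this is at most $\theta/2$ for all of Bob's bits, except with probability $\theta$.

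Let $\tau_i$ be the first time at which $\min\{b^i_t(y),b^i_t(y')\}<\theta$, or the final time if there is none. Let $E_i$ be the event that both probabilities are at least $\theta/2$ at time $\tau_i$. Then $\Pr(E_i)\ge1-\theta$. Apply Lemma \ref{chain} with $\Gamma=[n]$.

Define $Q$ like $Q_y$, using the finest common coarsening of the $y$-classes and the $y'$-classes. Then $QQ_y=Q_yQ=Q$. A vector fixed by $Q_y$ and $Q_{y'}$ is fixed by $Q$, so in finite dimension $\|v-Qv\|\le C(\|v-Q_yv\|+\|v-Q_{y'}v\|)$. Thus (\ref{c1}) gives
\[
\sum_i\E\,\ind_{E_i}\|\bar e_i-Q\bar e_i\|^2\le C\Delta .
\]
Since $(Q_y-Q)e_i=(\mathrm{Id}-Q)Q_y(e_i-\bar e_i)+Q_y(\bar e_i-Q\bar e_i)$, this and (\ref{c2}) give
\[
\sum_i\E\,\ind_{E_i}\ind\{Y_i=y\}\|(Q_y-Q)e_i\|^2\le C\Delta .
\]
By (P), $\E[e_i|\cF_{\tau_i},Y_i]=a^i_{\tau_i}$. Also $\Pr(Y_i=y|\cF_{\tau_i})\ge\theta/2$ on $E_i$. Jensen's inequality therefore gives $\sum_i\E\,\ind_{E_i}\|(Q_y-Q)a^i_{\tau_i}\|^2\le C\Delta$. The same holds for $y'$. Using $r\le\theta+r^2/\theta$ on $E_i$, and the bound 2 outside it,
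\begin{equation}\label{attau}
\sum_i\E\|(Q_y-Q_{y'})a^i_{\tau_i}\|\le3\theta n+C\Delta .
\end{equation}

On $\{\rho_i\le\tau_i\}$ we have $a^i_{\rho_i}=\E[a^i_{\tau_i}|\cF_{\rho_i}]$, so these events contribute at most (\ref{attau}) to the sum in the lemma. On $\{\rho_i>\tau_i\}$ one of the martingales $b^i_t(y)$, $b^i_t(y')$ was below $\theta$ at time $\tau_i$. These events contribute at most $2\theta n$ to that sum. The total is at most $5\theta n+C\Delta$, and we take $\theta\le\epsilon/5$. \hfill$\square$

\textit{Step 4: Neither party can be first.}
Suppose the proposition fails. Take a sequence of protocols with $\Delta\le\delta n$, where $0<\delta\to0$, and put $\gamma=\sqrt\delta$. All limits are along this sequence.

For $\Gamma\subseteq[n]$ and $i\in[n]$, let $\alpha^i_t$ be the law of $X_i$ given $(\cA_t,X_{\Gamma\setminus i})$, and $\beta^i_t$ the law of $Y_i$ given $(\cB_t,Y_{\Gamma\setminus i})$. With $(x^*,y^*)$ as in Definition 2, call a law $\alpha$ on $\cX$ \emph{broad} if $\alpha(C)\ge\mu(C)/2$ for every $y^*$-class $C$, and \emph{narrow} otherwise. Use the same words for laws on $\cY$, with $\nu$ and the $x^*$-classes. Define the events
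\[
N^A_t=\{X_i=x^*,\ \alpha^i_t\text{ narrow}\},\qquad N^B_t=\{Y_i=y^*,\ \beta^i_t\text{ narrow}\}.
\]
Put $\zeta=\mu(x^*)\nu(y^*)/6$. Say that Bob \emph{crosses} in coordinate $i$ at the first $t$ with $\Pr(N^B_t|\cB_t)\ge\zeta$. Let $\tau_i$ be that time, or $m$ if he never crosses. Define Alice's crossing symmetrically. All these objects depend on $\Gamma$ only through $\Gamma\setminus i$.

Now choose $i$ uniformly from $[n]$. Let $\Gamma$ contain $i$, and each other index independently with probability $\gamma$. These choices are independent of the protocol. Conditional laws are taken with $(i,\Gamma)$ fixed, while $\E$ and $\Pr$ without conditioning also average over them. We drop the index $i$ and write $a,\alpha,\beta$ for the laws at time $\tau=\tau_i$. We claim that
\begin{gather}
\E\|\bar e-Q_Y\bar e\|\to0,\qquad \E\|Q_Y(e-\bar e)\|\to0,\label{f1}\\
\E\sum_{x,x'}a(x)a(x')\,\|(P_x-P_{x'})\beta\|\to0.\label{f2}
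\end{gather}

To see this, let $\Gamma_0$ contain each index independently with probability $\gamma$. Our average equals $(\gamma n)^{-1}\E\sum_{i\in\Gamma_0}$. So the summands of (\ref{c1}) and (\ref{c2}) have mean at most $2\delta/\gamma\to0$. This gives (\ref{f1}), because $\Pr\{b_\tau(Y)<\theta\}\le|\cY|\theta$ for every $\theta>0$.

The quantity in (\ref{f2}) depends only on $\Gamma\setminus i$, so its average also equals $((1-\gamma)n)^{-1}\E\sum_{i\notin\Gamma_0}$. Let Bob begin by announcing $Y_{\Gamma_0}$, and treat the coordinates in $\Gamma_0$ as coins. The resulting protocol has cost at most $\Delta+4|\Gamma_0|\log|\cY|$. By (P), its posteriors are $a^i_t$ and $\beta^i_t$. Apply Lemma \ref{all} to it, with the parties exchanged and $\rho_i=\tau_i$. Each term of (\ref{f2}) is then at most
\[
\big(\epsilon+C_\epsilon(\delta+4\gamma\log|\cY|)\big)/(1-\gamma).
\]
Since $\epsilon$ is arbitrary, (\ref{f2}) follows.

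Write $N^B=N^B_\tau$ and $W=\{\alpha\text{ is broad}\}$. Note that $\beta$ and $N^B$ are $\cH$-measurable. We show that
\begin{equation}\label{key}
\Pr(N^B\cap W)\to0 .
\end{equation}
Suppose a law $v$ on $\cY$ has the same image under every $P_x$. The density of that image with respect to $\nu$ is constant on every $x$-class, for every $x$. As Bob cannot split, it is constant on $\cY$, so $P_{x^*}v=\nu$. No law in the closure of the narrow laws satisfies this. By compactness there is $\eta>0$ such that $\max_{x,x'}\|(P_x-P_{x'})v\|\ge\eta$ for every narrow $v$.

On $N^B$, join $x$ to $x'$ when $\|(P_x-P_{x'})\beta\|<\eta/|\cX|$. This graph is disconnected. Let $U$ be the component of a fixed element of $\cX$. Then $U$ is $\cH$-measurable, $\emptyset\ne U\ne\cX$, and (\ref{f2}) gives $\E\,\ind_{N^B}\,a(U)a(U^c)\to0$. Let $Z=\ind\{a(U)\ge1/2\}$, which is determined by $(\cH,R_A)$. Given $(\cF_\tau,Y^n)$ the law of $X$ is $a$. Hence
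\begin{equation}\label{det}
\Pr\big(N^B,\ \ind\{X\in U\}\ne Z\big)=\E\,\ind_{N^B}\min\{a(U),a(U^c)\}\to0 .
\end{equation}

So Alice's key would tell Bob whether $X\in U$, although by (\ref{f1}) it would tell him almost nothing about his output. We turn this into an independence statement. Put $z=\E[Z|\cH]$ and $r_C=\mu(U\cap C)/\mu(C)$ for each $y^*$-class $C$. Write $\approx$ when the difference, multiplied by $\ind_{N^B}$, tends to zero in $L^1$. Since $Y=y^*$ on $N^B$,
\[
r_C\,\bar e(C)\approx\bar e(U\cap C)\approx\E[Z\ind\{X\in C\}|\cH]=\E[Z\,e(C)|\cH]\approx z\,\bar e(C).
\]
The first and last steps use (\ref{f1}), and the second uses (\ref{det}).

By genericity the numbers $r_C$ are not all equal. There are finitely many $U$, so $\max_C|r_C-z|$ is at least a positive constant. It follows that $\E\,\ind_{N^B}\min_C\bar e(C)\to0$. On the other hand, by (P), $\alpha$ is the law of $X$ given $(\cF_\tau,Y^n,X_{\Gamma\setminus i})$, and this information includes $\cH$. Thus for every $C$,
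\[
\bar e(C)=\E[\alpha(C)|\cH]\ge\tfrac12\min_x\mu(x)\,\Pr(W|\cH).
\]
This proves (\ref{key}).

Suppose Bob crosses at time $\tau$, Alice has not crossed by then, and $a(x^*)\ge2\zeta$. Then $\Pr(N^B|\cF_\tau)\ge\zeta$, and
\[
\Pr(W|\cF_\tau)\ge a(x^*)-\Pr(N^A_\tau|\cF_\tau)\ge\zeta .
\]
By (P), $N^B$ and $W$ are independent given $\cF_\tau$. Therefore
\begin{equation}\label{first}
\Pr\{\text{Bob crosses first, and then }a(x^*)\ge2\zeta\}\le\zeta^{-2}\Pr(N^B\cap W)\to0 .
\end{equation}
The symmetric statement holds for Alice.

\textit{Step 5: One party must be first.}
Given $(\cF_m,X_{\Gamma\setminus i})$, the input $X$ has law $\alpha_m$ and is independent of Bob's data. If $X'$ is a fresh sample from $\alpha_m$, then
\[
\Pr\{f(X',Y)\ne f(X,Y)\}\le2\Pr\{\widehat F\ne F\}\le2\delta .
\]
So the $\alpha_m$-mass of the $Y$-class of $X$ tends to 1 in probability. There are at least two $y^*$-classes. Hence the event $\{X=x^*,Y=y^*\}$ lies in $N^A_m$, up to probability $o(1)$.

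The probability that $N^A_m$ occurs but Alice never crosses is at most $\zeta$. Nobody crosses at time 0, and by (P) the parties cannot cross at the same bit. So if Alice crosses, exactly one party crosses first. For any stopping time $\rho$ we have $\Pr\{X=x^*,\,a_\rho(x^*)<2\zeta\}\le2\zeta$, and likewise for Bob. Together with (\ref{first}) and its mirror image, this gives
\[
6\zeta=\Pr\{X=x^*,Y=y^*\}\le\zeta+2\zeta+2\zeta+o(1),
\]
a contradiction. This proves Proposition \ref{one} and Theorem \ref{main}(b). \hfill$\square$

\textit{Comment}: If the rows $f(x,\cdot)$ are distinct, Alice's rate in Theorem \ref{rate} is optimal for any key. Let a slot have error and leakage at most $\epsilon$. By (P), $F_i$ can be guessed from $(\cA_m,Y_i)$ with error at most $\epsilon$. By Pinsker's inequality, $Y_i$ is within $O(\sqrt\epsilon)$ of being independent of $(\cA_m,X_i)$. So every $f(X_i,y)$, and hence $X_i$, can be guessed from $\cA_m$ with error $O(\sqrt\epsilon)$. Fano's inequality gives $I(X^n;M|R_A)\ge n(H(X)-o(1))$ as $\epsilon\to0$, and by (P) only Alice's bits contribute to this information.

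\subsection{Hiding Functions of the Whole Stream}
With more communication, secrecy need not be confined to a few slots.

\begin{thm}\label{fun}
Suppose every block is one-sided and $\mu,\nu$ are rational. For every $J$ there is a protocol for infinitely many slots, with $n=1$, a finite key and no errors, such that for every $K$ and every function $\varphi$ on $\cX^K$ with at most $\ell$ values,
\[
I\big(\varphi(X^K);V_B\,\big|\,Y^K,F^K\big)\le\log\big(1+(\ell-1)/J\big).
\]
The symmetric bound holds for Bob's inputs.
\end{thm}

\textit{Proof}: Alice holds a secret index $r$ and Bob a secret index $w$, independent and uniform on $\mathbb Z_J$. The same indices serve all blocks. After the splits, consider a block $S\times T$ on which only Bob needs an output. The other blocks are treated symmetrically.

For $y\in T$, define a law $\kappa_y$ on $S^J$: draw a $y$-class according to $\mu(\cdot|S)$, and then $J$ independent elements of that class according to $\mu$. This law is rational and invariant under cyclic shifts. Let $D$ be a common denominator of all the $\kappa_y$. Take $D\kappa_y(\mathbf x)$ numbered copies of each tuple $\mathbf x=(x_0,\ldots,x_{J-1})$. The cyclic shift permutes these $D$ objects, and exactly $D\mu(x|S)$ of them have $x_0=x$. So for every $y$ we can identify them with one set $\Omega$ of labels, in which $x$ owns $D\mu(x|S)$ labels. We obtain a permutation $\psi_y$ of $\Omega$, with $\psi_y^J=\mathrm{Id}$, such that $(x(\psi_y^j\omega))_{j\in\mathbb Z_J}\sim\kappa_y$ for uniform $\omega$.

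For each $\mathbf y\in T^J$, Alice holds an independent uniform permutation $\sigma_{\mathbf y}$ of $\Omega$, and Bob holds $\sigma_{\mathbf y}\psi_{y_w}^r$. In a slot, Bob sends $\mathbf y$ with $y_w=Y$ and the other entries drawn independently from $\nu(\cdot|T)$. Alice chooses a uniform label $\omega$ of $X$ and sends $\sigma_{\mathbf y}(\omega)$. Bob recovers $\omega'=\psi_Y^{-r}\omega$, and hence the candidates $X^{(j)}=x(\psi_Y^j\omega')$. They all give the same output, and $X^{(r)}=X$. On a block where Alice is the receiver, the list she sends likewise gives Bob $J$ candidates with $X^{(r)}=X$.

Bob's part of the key is independent of $r$, and the law of his observations depends on the key only through his part. So $r$ is uniform given $V_B$. The law of $\varphi(X^K)$ given $V_B$ is therefore the empirical law $\hat p$ of $\varphi$ over the $J$ candidate streams. Given $(Y^K,F^K)$, these streams are independent, each with the conditional law of $X^K$. Let $p$ be the law of $\varphi(X^K)$ given $(Y^K,F^K)$. The mutual information equals
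\[
\E\,D(\hat p\|p)\le\log\big(1+\E\,\chi^2(\hat p\|p)\big)\le\log\big(1+(\ell-1)/J\big).
\]
The argument for Alice's view is the same. \hfill$\square$

\section{Examples}
\subsection{Oblivious Transfer over a Binary Symmetric Channel}
Let $X=(U_0,U_1)$ and $Y$ consist of uniform bits, let $f=U_Y$, and let $g$ be constant. Suppose Alice transmits over a binary symmetric channel with crossover probability $0<p<1/2$, and a noiseless link is available for Bob's messages and for the setup. Finitely many channel uses generate the key of Theorem \ref{rate} with arbitrarily small statistical error \cite{ck}. This error is incurred once. Afterwards Alice sends her answers with an ordinary channel code. Noise only degrades Bob's view. The key is never updated, so a decoding error affects one slot only.

Thus any rate below $(1-h(p))/2$ transfers per channel use is achievable forever: both of Alice's bits are carried at Shannon capacity. Under joint privacy the OT capacity is at most $h(p)$ \cite{ac}. For $p=0.01$ these numbers are about $0.46$ and $0.08$.

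\subsection{Outputs for Both Parties}
Let $f=g$ be AND, or $\ind\{x>y\}$ on $[d]^2$ with $d\ge2$, or $\ind\{x=y\}$ on $[d]^2$ with $d\ge3$. Each table is a single block that is not one-sided. Each has a column and a row with a singleton class. An event independent of such a column or row has probability 0 or 1, so \emph{every} pair $(\mu,\nu)$ of full support is generic. These functions therefore need OTs at a positive rate, although delivering any of them to one party needs only finitely many.

\subsection{Genericity Cannot Be Dropped}
Let both parties learn $U_Y$ in the first example. The table is a single block that is not one-sided, so almost all input laws require key at a positive rate. Uniform inputs are an exception, since $U_0\oplus U_1$ is then independent of each $U_y$.

Take independent uniform bits $\kappa$, $\kappa_{wv}$ for Alice and $b_w$ for Bob, where $w,v\in\{0,1\}$. Give both the table $\Phi_{wv}=\kappa_{wv}\oplus(v\oplus b_w)(w\oplus\kappa)$. In each slot Alice sends $w=U_0\oplus U_1\oplus\kappa$, Bob sends $v=Y\oplus b_w$, and Alice sends $u=U_0\oplus\kappa_{wv}$. Then $u\oplus\Phi_{wv}=U_Y$. Bob's view is independent of $\kappa$, so his unchosen bit stays uniform. Alice's view is independent of $b_\kappa$, so $Y$ stays uniform when $U_0=U_1$; otherwise her output determines $Y$. Hence every slot has zero leakage.

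\section{Conclusion}
For honest-but-curious parties with generic independent inputs, a finite key sustains private computation under per-slot secrecy exactly when the function decomposes into one-sided blocks. Every other function consumes key at a positive rate. As in \cite{sps}, the secrecy achieved is weaker than joint secrecy of all slots, and it relies on the assumed input laws. We have not classified non-generic or correlated inputs, and we have not minimized the finite keys, which are very large in our schemes.

\begin{thebibliography}{99}
\bibitem{shannon} C. E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol. 28, 1949.
\bibitem{wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, 1975.
\bibitem{kyo} D. Kobayashi, H. Yamamoto and T. Ogawa, ``Secure multiplex coding to attain the channel capacity in wiretap channels,'' arXiv:cs/0509047.
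\bibitem{sps} S. M. Shah, S. Parameswaran and V. Sharma, ``Previous messages provide the key to achieve Shannon capacity in a wiretap channel,'' arXiv preprint, April 2014.
\bibitem{rw} A. Russell and H. Wang, ``How to fool an unbounded adversary with a short key,'' \emph{EUROCRYPT}, 2002.
\bibitem{ds} Y. Dodis and A. Smith, ``Entropic security and the encryption of high entropy messages,'' \emph{TCC}, 2005.
\bibitem{le} C. T. Li and A. El Gamal, ``Maximal correlation secrecy,'' arXiv:1412.5374.
\bibitem{kush} E. Kushilevitz, ``Privacy and communication complexity,'' \emph{SIAM J. Discrete Math.}, vol. 5, 1992.
\bibitem{beaver89} D. Beaver, ``Perfect privacy for two-party protocols,'' \emph{DIMACS Workshop on Distributed Computing and Cryptography}, 1989.
\bibitem{mpr} H. K. Maji, M. Prabhakaran and M. Rosulek, ``Complexity of multi-party computation problems: The case of 2-party symmetric secure function evaluation,'' \emph{TCC}, 2009.
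\bibitem{kmr} R. K\"unzler, J. M\"uller-Quade and D. Raub, ``Secure computability of functions in the IT setting with dishonest majority and applications to long-term security,'' \emph{TCC}, 2009.
\bibitem{dkrp} D. Data, G. R. Kurri, J. Ravi and V. M. Prabhakaran, ``Interactive secure function computation,'' arXiv:1812.03838.
\bibitem{kilian} J. Kilian, ``Founding cryptography on oblivious transfer,'' \emph{STOC}, 1988.
\bibitem{ck} C. Cr\'epeau and J. Kilian, ``Achieving oblivious transfer using weakened security assumptions,'' \emph{FOCS}, 1988.
\bibitem{beaver96} D. Beaver, ``Correlated pseudorandomness and the complexity of private computations,'' \emph{STOC}, 1996.
\bibitem{ww} S. Winkler and J. Wullschleger, ``On the efficiency of classical and quantum oblivious transfer reductions,'' \emph{CRYPTO}, 2010.
\bibitem{ac} R. Ahlswede and I. Csisz\'ar, ``On oblivious transfer capacity,'' \emph{ISIT}, 2007.
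\bibitem{wi} Y. Wang and P. Ishwar, ``Bootstrapped oblivious transfer and secure two-party function computation,'' arXiv:0902.0822.
\bibitem{kp} G. R. Kurri and V. M. Prabhakaran, ``Secure computation to hide functions of inputs,'' arXiv:2005.05111.
\bibitem{ikmop} Y. Ishai, E. Kushilevitz, S. Meldgaard, C. Orlandi and A. Paskin-Cherniavsky, ``On the power of correlated randomness in secure computation,'' \emph{TCC}, 2013.
\bibitem{gunther} C. G. G\"unther, ``A universal algorithm for homophonic coding,'' \emph{EUROCRYPT}, 1988.
\bibitem{bgpw} M. Braverman, A. Garg, D. Pankratov and O. Weinstein, ``From information to exact communication,'' \emph{STOC}, 2013.
\bibitem{montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, 2008.
\bibitem{beaver95} D. Beaver, ``Precomputing oblivious transfer,'' \emph{CRYPTO}, 1995.
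\end{thebibliography}

\end{document}
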